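# The Logarithmic Minkowski Problem is Undecidable in Dimensions n ≥ 9 if the Origin May Lie on the Boundary

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The logarithmic Minkowski problem, a higher-dimensional analogue of diagonal matrix scaling, asks which measures on the sphere are cone-volume measures of convex bodies containing the origin. We allow the origin to lie on the boundary of the body. We show that for every $n\ge 9$ there is a fixed finite set of directions in $\mathbb R^n$ such that no algorithm decides whether given positive rational masses on these directions form a cone-volume measure. The solvable instances are not even recursively enumerable.

## 1. INTRODUCTION

Let $u_1,\dots,u_m\in\mathbb Z^n$ be nonzero vectors with distinct directions. For a convex body $K\subset\mathbb R^n$ containing the origin, possibly on its boundary, let $F_i$ be the face of $K$ on which $u_i^Ty$ is maximal. We call a positive vector $\gamma$ *realizable* if there is such a body with

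$$\operatorname{vol}\operatorname{conv}(0,F_i)=\gamma_i\quad(i=1,\dots,m),\qquad \operatorname{vol}K=\gamma_1+\dots+\gamma_m. \tag{L}$$

In other words, the *cone-volume measure* $\frac1n h_K\,dS_K$ consists of the masses $\gamma_i$ at the points $u_i/|u_i|$. Here $h_K$ is the support function and $S_K$ the surface area measure of $K$. Characterizing cone-volume measures is the *logarithmic Minkowski problem*, which goes back to Firey [8]; see the survey [3].

This is a scaling problem. If the origin is interior to $K$, then (L) forces $K=\{y: u_i^Ty\le x_i\ \text{for all } i\}$, where $x>0$ is a stationary point of the barrier function

$$V(x)-n\sum_{i=1}^m\gamma_i\ln x_i$$

and $V(x)$ is the volume of this polytope. For $n=2$ we have $V(x)=\frac12x^TAx$ as long as all edges are present. Then (L) becomes $XAXe=2\gamma$, where $X=\operatorname{diag}\{x\}$, $e$ is the vector of ones, and the symmetric matrix $A$ may have entries of both signs. Scalability has good characterizations for nonnegative and for positive semidefinite matrices, whereas Khachiyan [11] proved it NP-hard for general symmetric matrices.

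The logarithmic Minkowski problem also has a well-characterized case. Böröczky, Lutwak, Yang, and Zhang [6] proved that an *even* measure comes from an origin-symmetric body if and only if it satisfies the subspace concentration condition. This says that a subspace of dimension $k$ carries at most $k/n$ of the mass, with equality only if the remaining mass lies in a complementary subspace.

Without symmetry this condition is sufficient [7] but not necessary. Weaker sufficient conditions for discrete measures are given in [5, 17, 18], and necessary conditions in [4, 12]. Baumbach and Henk [1] showed that the cone-volume vectors of *polytopes* with facet normals among $u_1,\dots,u_m$ form a semialgebraic set. No characterization of general cone-volume measures is known, and [3] notes that none has been conjectured.

We prove that in high dimensions there is no effective characterization, even for measures with a fixed finite support.

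THEOREM 1. *For every $n\ge9$ there exist $u_1,\dots,u_m\in\mathbb Z^n$ such that the set of positive rational vectors $\gamma$ realizable by a convex body containing the origin, possibly on its boundary, is not recursively enumerable. In particular, realizability is undecidable.*

Our convention on the origin is that of [3, 7], and it is essential. If the origin must be an interior point, as in [5, 6], then (L) is decidable by Tarski's theorem. Theorem 2 in Section 2 shows that under our convention finitely many masses can force the body to be nonsemialgebraic.

The proof uses the inequality of Böröczky and Hegedűs [4] for two antipodal masses, and the neighborliness of the moment curve [9]. It also uses the matrix encoding of Post's correspondence problem [14], in the squared form known from probabilistic automata [2, 15]. Forcing an infinite structure by finitely many integrals has a precedent in the theory of graph limits [13].

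## 2. PROOF OF THEOREM 1

We first reduce a moment problem for sublinear functions to (L). We then encode functional equations for convex functions of one variable by such moments, and finally encode Post's problem by the equations.

Let $K\subset\mathbb R^k\times\mathbb R$ be a convex body containing the origin, with horizontal sections $K_s$, $-s_0\le s\le s_1$. Suppose that the pyramids from the origin over its top and bottom faces have volumes $T,B>0$, and put $r^k=\operatorname{vol}K_{-s_0}/\operatorname{vol}K_{s_1}$. By the Brunn–Minkowski theorem [16, Theorem 7.1.1], $(\operatorname{vol}K_s)^{1/k}$ is concave. Bounding it below by its chord and integrating gives the inequality of [4]:

$$\operatorname{vol}K\ \ge\ T+B+\sum_{i=1}^k\left(Tr^i+Br^{-i}\right). \tag{2.1}$$

Equality holds exactly when the two faces are homothetic and $K$ is their convex hull. The sum in (2.1) is strictly convex in $\ln r$. For

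$$T=\sum_{i=1}^k i2^i,\qquad B=\sum_{i=1}^k i2^{-i},$$

its unique minimum is at $r=\frac12$. Let $W$ denote this minimum.

Now let $G=\{y\in\mathbb R^k: v_j^Ty\le1\ \text{for all } j\}$ be a polyhedron with facets $G_j$, and let $\gamma_j>0$. Call $(D,o)$ *admissible* if $D\subset G$ is a convex body, $o\in D$, and for some $\kappa>0$

$$\operatorname{vol}\operatorname{conv}(o,D\cap G_j)=\kappa\gamma_j\quad\text{for all }j,\qquad \operatorname{vol}D=\kappa\sum_j\gamma_j .$$

PROPOSITION 1. *An admissible pair exists if and only if the masses $T\sum_j\gamma_j$, $B\sum_j\gamma_j$, and $W\gamma_j$ on the directions $(0,1)$, $(0,-1)$, and $(v_j,-1)$ are realizable in $\mathbb R^{k+1}$.*

*Proof.* Since $K$ can be dilated, we may assume $\sum\gamma_j=1$. A realizing body gives equality in (2.1) with $r=\frac12$. It is therefore a frustum of a cone with apex at some height $-z<-s_0$, and we can write

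$$K_s=(s+z)D-z\,o,\qquad o\in D. \tag{2.2}$$

The face of $K$ with normal $(v_j,-1)$ has dimension $k$, which requires $h_D(v_j)=1$. So $D\subset G$. Integration over $s$ shows that the pyramid over this face has volume $c\operatorname{vol}\operatorname{conv}(o,D\cap G_j)$, and that $\operatorname{vol}K-T-B=c\operatorname{vol}D$, where

$$c=\frac{z}{k+1}\left[(z+s_1)^k-(z-s_0)^k\right].$$

Hence $(D,o)$ is admissible.

Conversely, given an admissible pair, define $K$ by (2.2) with $s_0/s_1=2^kB/T$ and $z=2s_0+s_1$. Choose $s_1$ so that the top pyramid has volume $T$. Then the bottom pyramid has volume $B$, and (2.1) is an equality with $r=\frac12$. The same formulas give the remaining masses. ■

Thus one extra dimension fixes the facet hyperplanes up to a homothety. We exploit this by means of the following problem. Let $Q\subset\mathbb R^7$ be a rational polytope with the origin in its interior, and write $\hat F=\operatorname{conv}(0,F)$ for a facet $F$ of $Q$. *Given numbers $m_F$, find a sublinear (convex and positively homogeneous) function $\Psi:\mathbb R^7\to\mathbb R$ such that*

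$$\int_{\hat F}\Psi(x)\,dx=m_F\qquad\text{for all facets }F. \tag{M}$$

PROPOSITION 2. *For every $Q$ and $H>0$ there are a rational polyhedron $G\subset\mathbb R^8$ and rational affine functions $\gamma_j$ of the vector $(m_F)$ such that the following hold whenever all $m_F\le H$:*

(i) *all $\gamma_j$ are positive;*

(ii) *if* (M) *has a solution with $\Psi\le H$ on $Q$, then an admissible pair exists;*

(iii) *if an admissible pair exists, then* (M) *has a solution.*

*Proof.* For a large integer $H'$ and a small rational $\rho>0$, let

$$h(x)=\min_{g\in\rho^2\mathbb Z^7}\left(H'+|g|^2-2g^Tx\right)=H'-|x|^2+\operatorname{dist}(x,\rho^2\mathbb Z^7)^2,$$

and let $G=\{(x,w): x\in Q,\ w\le h(x)\}$. The facets of $G$ are the vertical *walls* over the facets of $Q$, and the *tiles* that make up the graph of $h$. To a tile $G_j$ assign $\gamma_j=\operatorname{vol}\operatorname{conv}(0,G_j)$. To the wall over $F$ assign

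$$\gamma_j=\operatorname{vol}\operatorname{conv}\bigl(0,\{(x,w):x\in F,\ 0\le w\le h(x)\}\bigr)-m_F. \tag{2.3}$$

Take $H'$ so large that (i) holds and $h>H$ on $Q$.

If $\Psi$ is sublinear and $\Psi\le h$ on $Q$, consider

$$D=\{(x,w):x\in Q,\ \Psi(x)\le w\le h(x)\}. \tag{2.4}$$

The pyramids $\operatorname{conv}(0,D\cap G_j)$ fill $D$. For a wall, the volume of the pyramid is (2.3) with $\int_{\hat F}\Psi$ in place of $m_F$. This proves (ii). For (iii) it suffices to show that every admissible pair has $o=0$, $\kappa=1$, and $D$ of the form (2.4).

Let $(D,o)$ be admissible. The pyramids have positive volume, so $o$ is interior to $G$ and $D$ meets every facet. They have disjoint interiors and total volume $\operatorname{vol}D$, so they cover $D$. Consequently the convex cone $C$ with apex $o$ generated by $D$ is closed, and $D=G\cap C$.

Fix distinct interior points $x_1,x_2$ of $Q$, independently of $\rho$. The tangent plane to $w=H'-|x|^2$ over $x_l$ lies $|x-x_l|^2$ above this paraboloid. Hence, for small $\rho$, the point $o$ lies at least $\eta$ below one of the two planes, where $\eta>0$ depends only on $|x_1-x_2|$. Call this plane $\Pi$, and suppose that it belongs to $x_1$.

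Over the ball of radius $2\rho$ about $x_1$, the graph of $h$ is within $O(\rho^2)$ of $\Pi$. Central projection from $o$ onto $\Pi$ therefore changes the $x$-coordinate of these points by $O(\rho^2)$, uniformly in $o$. Since $D$ meets every tile, $C\cap\Pi$ contains points over $x_1\pm\rho e_i+O(\rho^2)$ for all coordinate vectors $e_i$. For small $\rho$, convexity shows that it contains the part of $\Pi$ over the ball of radius $\rho/3$. Thus $C$, and hence $D$, contains the graph of $h$ over the ball of radius $\rho/4$.

Write $o=(x_o,w_o)$. If the tile of a grid point $g$ lies in $D$, admissibility gives

$$H'+|g|^2-2g^Tx_o-w_o=\kappa\,(H'+|g|^2).$$

This holds on a $3\times\dots\times3$ block of grid points, so it is a polynomial identity in $g$. Therefore $\kappa=1$ and $o=0$.

The prescribed volumes now force every tile into $D$. So $(0,1)$ is interior to $C$, while $(0,-1)\notin C$ because $D$ is bounded. Hence $C$ is the epigraph of a finite sublinear function $\Psi$, with $\Psi\le h$ on $Q$, and (2.4) follows. ■

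Next consider a finite system of relations in unknown functions $f_w$ on $[0,1]$, $w=1,2,\dots$, together with prescribed means:

$$f_c(t)=\lambda f_a(\varphi(t))+\mu f_b(t)+\ell(t),\qquad \int_0^1f_w(t)\,dt=m_w. \tag{P}$$

Each relation has its own distinct indices $a,b,c$, rationals $\lambda,\mu\ge0$, rational affine map $\varphi:[0,1]\to[0,1]$, and affine function $\ell$. We assume that two relations share at most one index, and that every index occurs on some right-hand side. The *data* of the system are the means $m_w$ and the coefficients of the functions $\ell$.

PROPOSITION 3. *Fix everything in* (P) *except its data, and fix $E>0$. There are a polytope $Q$, a number $H$, and rational affine functions $m_F$ of the data such that*

(i) *if* (P) *has a solution in convex functions whose absolute values and Lipschitz constants are at most $E$, then* (M) *has a solution with $\Psi\le H$ on $Q$;*

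(ii) *if* (M) *has a solution, then there are continuous convex functions $f_w$ with means $m_w$ that satisfy every relation with $\ge$ in place of $=$.*

*Proof.* We use the following observation.

$(*)$ Let a linear form $L$ be nonnegative on the generators of a finitely generated cone $R$, and let $R'$ be generated by those on which $L=0$. If a Lipschitz function $\psi$ vanishes on $R'$, then $L+\varepsilon\psi>0$ on $R\setminus R'$ for all small $\varepsilon>0$. The bound on $\varepsilon$ depends on $\psi$ only through its Lipschitz constant.

Indeed, write $x=x'+\sum\xi_kg_k$, where $x'\in R'$, $\xi_k\ge 0$, and the $g_k$ are the other generators. Then $L(x)$ is at least a positive multiple of $\sum\xi_k$, and $|\psi(x)|$ is at most a multiple of it.

*The cones.* Let $\omega(\tau)=(1,\tau,\dots,\tau^6)$. Represent the index $w$ by the segment

$$\sigma_w(t)=(1-t)\,\omega(2w-1)+t\,\omega(2w),\qquad 0\le t\le1.$$

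The polynomial $\pi_w(\tau)=(\tau-2w+1)(\tau-2w)$ is positive at all integers other than its roots. For the $i$th relation, define linear forms $L_i,M_i$ by

$$L_i(\omega(\tau))=1-\pi_a\pi_b\pi_c,\qquad M_i(\omega(\tau))=1-\pi_a\pi_b.$$

Then $L_i=1$ on $\sigma_a,\sigma_b,\sigma_c$, and $L_i<1$ on the other segments. Likewise $M_i=1$ on $\sigma_a,\sigma_b$, and $M_i<1$ on the others. For a small rational $\delta>0$ put

$$q=\sigma_a(0)+\sigma_b(0)+\delta\,\omega(0),\qquad p_t=q+\delta\left[\lambda\sigma_a(\varphi(t))+\mu\sigma_b(t)-\sigma_c(t)\right]. \tag{2.5}$$

Note that $p_t$ is affine in $t$. Any seven points of the curve $\omega$ are linearly independent, so

$$\sigma_a(0),\ \sigma_a(1),\ \sigma_b(0),\ \sigma_b(1),\ q,\ p_0,\ p_1$$

is a basis of $\mathbb R^7$. Let $\xi_1,\dots,\xi_7$ be the corresponding coordinates, and set

$$\alpha=(\xi_1+\xi_2,\ \xi_3+\xi_4,\ \xi_5,\ \xi_6,\ \xi_7).$$

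Both $L_i$ and $M_i$ depend only on $\alpha$. Let $S_i$ be the cone generated by this basis, and $R_i$ the cone generated by $S_i$ and $\sigma_c$. These cones are pointed, since all generators have positive first component.

No other relation contains both $a$ and $b$. Hence, for small $\delta$ and all $j\ne i$, we have $L_i>L_j$ and $M_i>\max(M_j,0)$ at $q,p_0,p_1$. So $L_i\ge L_j$ on $R_i$, with equality exactly on the cone over the segment shared by the two relations. (If there is no such segment, this cone is $\{0\}$.) By symmetry, this cone equals $R_i\cap R_j$. Similarly, $M_i\ge M_j$ on $S_i$, with equality only at $0$ and on the cone over a segment that occurs on both right-hand sides.

*The polytope.* For each relation, take all midpoints between a point of $\sigma_c$ and a point of $\operatorname{conv}(\sigma_a,\sigma_b)$. Together with the origin, these form a compact subset of the open convex set $\{x:M_j(x)<1\text{ for all }j\}$. Choose a finite set $X$ of rational points in this open set whose convex hull contains the compact set in its interior. Choose $X$ off all the hyperplanes $\operatorname{span}(\sigma_a,\sigma_b,\sigma_c)$. It does not depend on $\delta$, and for small $\delta$ it misses every $R_i$.

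Writing $|\alpha|=\alpha_1+\dots+\alpha_5$, define

$$\nu(\alpha)=\sum_{k=1}^5\Bigl(\bigl|10\alpha_k-|\alpha|\bigr|+\bigl|10\alpha_k-9|\alpha|\bigr|\Bigr)-50|\alpha|,\qquad N_i=M_i+\varepsilon'\nu(\alpha).$$

The function $\nu$ is sublinear and vanishes at the coordinate vectors, so $N_i=1$ on $\sigma_a$ and $\sigma_b$. Take $\varepsilon'>0$ rational and small. Then $N_i<1$ on $X$ and $N_i>0$ on $S_i\setminus\{0\}$. By $(*)$ we also have $N_i\ge N_j$ on $S_i$, with equality only at points of $S_j$. Put

$$Q=\operatorname{conv}\Bigl(X\cup\bigcup_i\{x\in S_i:N_i(x)\le1\}\Bigr).$$

Then $N_i\le1$ on $Q$, and any point of the displayed union with $N_i=1$ lies in $S_i$. Hence each maximal flat piece of $\{x\in S_i:N_i(x)=1\}$ is a whole facet of $Q$. Call these facets *controlled*, and the others *free*.

We claim that the cone over a free facet is not contained in $\bigcup R_i$. Suppose that it is. Its interior stays connected when the intersections $R_i\cap R_j$, of dimension at most two, are removed. So it lies in a single $R_i$. No vertex of the facet is in $X$, and so each vertex lies in $S_i$ or on $\sigma_c$. Both kinds occur, because the facet is free and its vertices span $\mathbb R^7$. If $\delta$ and then $\varepsilon'$ are small, the vertices in $S_i$ are close to $\operatorname{conv}(\sigma_a,\sigma_b)$. The midpoint of two vertices of different kinds is then interior to $\operatorname{conv}X\subset Q$, a contradiction.

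*The controlled facets.* Let $\varepsilon>0$ be a rational number, to be fixed below. On the controlled facets of the $i$th relation prescribe

$$m_F=\int_{\hat F}\Lambda_i,\qquad \Lambda_i=L_i+\varepsilon\left[m_a\alpha_1+m_b\alpha_2-\delta\ell(0)\alpha_4-\delta\ell(1)\alpha_5\right]. \tag{2.6}$$

These are rational affine functions of the data. For a sublinear $\Psi$ and $\alpha\ge0$, let

$$\bar\Psi(\alpha)=\int_0^1\!\!\int_0^1\Psi\bigl(\alpha_1\sigma_a(s)+\alpha_2\sigma_b(t)+\alpha_3q+\alpha_4p_0+\alpha_5p_1\bigr)\,ds\,dt.$$

In the coordinates $(\alpha,s,t)$, the pyramid $\hat F$ is the product of a polytope $A_F\subset\mathbb R^5_+$ with the unit square. The Jacobian is a constant multiple of $\alpha_1\alpha_2$. Thus $\Psi$ has the moments (2.6) if and only if the sublinear function $\Phi=\bar\Psi-\Lambda_i$ satisfies

$$\int_{A_F}\Phi(\alpha)\,\alpha_1\alpha_2\,d\alpha=0\qquad\text{for all these }F. \tag{2.7}$$

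We show that (2.7) forces $\Phi=0$. Among the cones generated by the $A_F$ are the five corner cones $\{10\alpha_k\ge9|\alpha|\}$ and the central cone $\{10\alpha_k\ge|\alpha|\text{ for all }k\}$. By Jensen's inequality, $\Phi\le0$ at some point $0.9e_k+0.1z_k$ of each corner cone, where $z_k$ lies in the standard simplex.

These five points generate a cone containing the central one. Indeed, if $|\alpha|=1$ and all $\alpha_k\ge0.1$, then $y\mapsto(\alpha-0.1\sum y_kz_k)/0.9$ maps the simplex into itself, and a fixed point gives the required coefficients. So $\Phi\le0$ on the central cone, and (2.7) gives $\Phi=0$ there. A convex function that vanishes on an open set is nonnegative. Applying (2.7) once more, we get $\Phi=0$ on $\mathbb R^5_+$.

*Proof of* (ii). Let $\Psi$ solve (M), and put $f_w(t)=[\Psi(\sigma_w(t))-1]/\varepsilon$. These functions are continuous and convex. Evaluating $\bar\Psi=\Lambda_i$ at the coordinate vectors shows that $f_a$ and $f_b$ have the prescribed means, and hence so do all the $f_w$. It also gives

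$$\Psi(q)=L_i(q),\qquad \Psi(p_t)=L_i(p_t)-\varepsilon\delta\ell(t)\quad(t=0,1).$$

The integrand defining $\bar\Psi(\alpha)$ is at most $\alpha_1\Psi(\sigma_a(s))+\dots+\alpha_5\Psi(p_1)$. Since $\bar\Psi$ is linear, the two have the same integral, and by continuity they are equal everywhere. Therefore (2.5) yields

$$\Psi(q)+\delta\lambda\Psi(\sigma_a(\varphi(t)))+\delta\mu\Psi(\sigma_b(t))=\Psi(\delta\sigma_c(t)+p_t)\le\delta\Psi(\sigma_c(t))+(1-t)\Psi(p_0)+t\Psi(p_1).$$

Subtract the corresponding identity for $L_i$ and divide by $\varepsilon\delta$. The result is $f_c(t)\ge\lambda f_a(\varphi(t))+\mu f_b(t)+\ell(t)$.

*Proof of* (i). We still have to choose $\varepsilon$, $H$, and the moments of the free facets, all independently of the data. Let the $f_w$ be as in (i). Taking the supremum of the supporting lines of $f_w$ with slopes in $[-E,E]$ gives a sublinear function $\hat f_w$ on $\mathbb R^2$ with $\hat f_w(1-t,t)=f_w(t)$. Put

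$$\psi_i=\hat f_a(\xi_1,\xi_2)+\hat f_b(\xi_3,\xi_4)-\delta\ell(0)\xi_6-\delta\ell(1)\xi_7 .$$

This function is sublinear. Its Lipschitz constant is bounded independently of the data, since (P) bounds $\ell$ in terms of $E$. We have $\psi_i(\sigma_w(t))=f_w(t)$ for $w=a,b$ by definition, and for $w=c$ by (2.5) and (P). Hence $\psi_i=\psi_j$ on $R_i\cap R_j$. By $(*)$, for small $\varepsilon$ the sublinear function

$$\Psi_\varepsilon=\max_i\,(L_i+\varepsilon\psi_i)$$

equals $L_i+\varepsilon\psi_i$ on $R_i$. It therefore has the moments (2.6).

For each free facet $F$, the claim above provides a point $x_F\notin\bigcup R_j$ interior to the cone over $F$. Let $i$ maximize $L_i(x_F)$, and let $l$ be a linear form that is positive at $x_F$ and negative on $R_i\setminus\{0\}$. For $0<\rho_2\ll\rho_1\ll1$, put

$$\Theta_F(x)=L_i(x)+\rho_1l(x)+\rho_2|x|,$$

where $|x|$ is the Euclidean norm. Checking generators shows that $\Theta_F<L_j$ on $R_j\setminus\{0\}$ for every $j$. On the other hand, $\Theta_F>\max_jL_j$ near $x_F$.

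Choose a nonzero, positively homogeneous function $\chi_F\ge0$ that is smooth away from the origin. Take its support to be a narrow cone about $x_F$, inside the cone over $F$, on which the last inequality holds. There is $\tau_0>0$ such that for $|\tau|\le\tau_0$ and all small $\varepsilon$, the function $\Theta_F+\tau\chi_F$ is sublinear, is at least $\Psi_\varepsilon$ on the support of $\chi_F$, and is at most $\Psi_\varepsilon$ on $\bigcup R_j$. For $|\tau_F|\le\tau_0$, let $\Psi$ be the average, over all free facets $F$, of the sublinear functions

$$\max(\Psi_\varepsilon,\ \Theta_F+\tau_F\chi_F)=\max(\Psi_\varepsilon,\Theta_F)+\tau_F\chi_F .$$

Then $\Psi=\Psi_\varepsilon$ on $\bigcup R_j$, so $\Psi$ has the moments (2.6).

The moment of $\Psi$ on a free facet $F$ is affected only by the parameter $\tau_F$. As $\tau_F$ varies, it sweeps an interval whose length is positive and independent of $\varepsilon$. The center of this interval is within $O(\varepsilon)$ of its value for $\varepsilon=0$, uniformly in the data, and that value does not depend on the $f_w$. Fix a rational $m_F$ interior to the interval for $\varepsilon=0$, and then fix $\varepsilon$ small enough. All free moments can now be attained simultaneously. The resulting functions $\Psi$ have a common bound $H$ on $Q$. ■

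It remains to find a system (P) whose solvability is undecidable as a function of its data. We use the following form of Post's problem. *There is a fixed list of pairs of words $(y_j,z_j)$, $0\le j<J$, for which it is undecidable whether a given pair $(y,z)$ has a match*

$$y\,y_{j_1}\cdots y_{j_r}=z\,z_{j_1}\cdots z_{j_r},\qquad r\ge0.$$

This is the construction of [10, Section 8.5] applied to a universal Turing machine, since only the initial pair depends on the input. The pairs with a match are recursively enumerable, so the pairs without one are not. We may assume $J\ge2$.

Read words as integers in a fixed base, using nonzero digits only, and let $Y,Z$ be the values of $y,z$. Appending $(y_j,z_j)$ acts on the vector $(1,Y,Z,Y^2,YZ,Z^2)$ by a fixed nonnegative integer matrix $A_j$. Put

$$\eta=\frac{(1,Y,Z,Y^2,YZ,Z^2)^T}{1+Y^2+Z^2}\in[0,1]^6 .$$

Fix a rational $\theta>0$ with $\theta\sum_j\|A_j\|_\infty\le\frac12$. For a possibly empty word $v=j_1\cdots j_r$, let $|v|=r$ and $A_v=A_{j_1}\cdots A_{j_r}$. Let $t_v$ be the number with base $J$ expansion $0.j_1\cdots j_r1$. These numbers are distinct. Define

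$$f(t)=(f_1(t),\dots,f_6(t))^T=\sum_v\theta^{|v|}\,|t-t_v|\,A_v\eta. \tag{2.8}$$

The components of $f$ are convex, with absolute values and Lipschitz constants at most $2$ on $[0,1]$.

Consider $g=f_4+f_6-2f_5-f_1$. The coefficient of $|t-t_v|$ in $g$ is a positive multiple of $(Y_v-Z_v)^2-1$, where $Y_v,Z_v$ are the integers obtained by appending the pairs $j_r,\dots,j_1$. Hence

$$g\text{ is convex}\quad\Longleftrightarrow\quad(y,z)\text{ has no match}. \tag{2.9}$$

Let $\varphi_j(t)=(j+t)/J$. On the range of $\varphi_j$, every term of (2.8) is affine unless $v$ begins with $j$. So, with auxiliary functions $f^{(j)}$ and $f_0$, and suitable affine vector functions $\ell_j$,

$$f^{(j)}=f\circ\varphi_j,\qquad f^{(j)}=\frac\theta JA_jf+\ell_j,\qquad f_0=f_4+f_6,\qquad f_0=g+f_1+2f_5. \tag{2.10}$$

The coefficients of $\ell_j$ and the means of all these functions are rational linear functions of $\eta$. To see this, note that they are rational linear expressions in $\eta$ and the sums $\sum_v\theta^{|v|}t_v^kA_v\eta$, $k=0,1,2$. Splitting off the first letter of $v$ determines these sums successively, by linear systems with the invertible matrices $I-\theta J^{-k}\sum_jA_j$.

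Now regard the functions in (2.10) as unknowns, and bring the system to the form (P) as follows.

1. Break long sums into sums of two terms by introducing partial sums.
2. Add the relation $f_w=f_w$ for each unknown.
3. Replace each occurrence of an unknown by a new copy. Add the relation "copy = original" for an occurrence on the right, and "original = copy" for an occurrence on the left.
4. To each right-hand side that has only one unknown, add a new unknown with coefficient $0$ and intended value $0$.

The resulting system satisfies the assumptions on (P). Prescribe for every unknown the mean of its intended value. Only the data depend on $\eta$, and they do so linearly.

If $(y,z)$ has no match, then the intended functions form a convex solution, with a bound $E$ independent of $\eta$.

Conversely, suppose that continuous convex functions with these means satisfy all the relations with $\ge$. Each relation with $\varphi(t)=t$ is an equality, because its two sides have the same integral. In particular, all copies equal their originals. The inequalities $f^{(j)}\ge f\circ\varphi_j$ are equalities as well, as we see by summing over $j$ and integrating. So (2.10) holds. The difference between $f$ and the series (2.8) then has supremum norm at most half of itself, and so it vanishes. Thus $g$ has its intended value, and by (2.9) there is no match.

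Apply Propositions 3, 2, and 1 in turn, increasing $H$ so that all $m_F\le H$ for $\eta\in[0,1]^6$. We obtain fixed rational directions in $\mathbb R^9$ and a fixed rational affine map $\eta\mapsto\gamma$, positive on $[0,1]^6$, such that

$$\gamma\text{ is realizable}\quad\Longleftrightarrow\quad(y,z)\text{ has no match}. \tag{2.11}$$

This proves Theorem 1 for $n=9$.

To pass from $\mathbb R^k$ to $\mathbb R^{k+1}$, normalize $\sum\gamma_i=1$. Put mass $2k\gamma_i$ on $(u_i,0)$ and mass $1$ on each of $(0,\pm1)$. If $K$ realizes $\gamma$, then a dilate of $K\times[-1,1]$ realizes the new masses. Conversely, a body realizing the new masses gives equality in (2.1) with $T=B=r=1$. It is therefore a possibly oblique cylinder over its section at height $0$. The volumes of its lateral pyramids are proportional to those of the corresponding pyramids in this section, and the latter fill the section. So a dilate of the section realizes $\gamma$, and Theorem 1 follows by induction. ■

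The same construction shows that finitely many masses need not be realizable by a body with a finite algebraic description.

THEOREM 2. *For every $n\ge9$ there is an instance of* (L) *with rational masses that has a solution, with the origin on its boundary, but has no semialgebraic solution. In particular, no polytope solves it, even if additional facets through the origin are allowed.*

*Proof.* Take a pair $(y,z)$ without a match. From any solution $K$, the preceding proof recovers the epigraph of the function $f_1$ in (2.8) by taking sections, affine images, and a conical hull. These operations preserve semialgebraic sets. But $f_1$ fails to be differentiable at each of the infinitely many points $t_v$, so it is not semialgebraic. ■

Finally, (2.11) is provable in ZFC. So if ZFC is consistent, then for each $n\ge9$ some realizable rational vector cannot be proved realizable in ZFC; otherwise, listing proofs would enumerate the pairs without a match. Our argument does not settle whether (L) is decidable for $2\le n\le8$.
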